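# The minimax rate of graph estimation for zero-inflated Gaussian data, for every truncation window

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each coordinate of a Gaussian vector is recorded when it falls in a known interval, the window, and is replaced by zero otherwise. The aim is to recover the conditional independence graph of the latent vector. For every window common to the coordinates, bounded or not, and for all sample sizes, we determine the smallest detectable edge strength up to constants that do not depend on the window. The rate is attained by pairwise maximum likelihood followed by linear programming, without the Morse and incoherence assumptions and without the factor $\log n$ in the theorem of Gégout-Petit, Gueudin-Muller and Karmann. The matching lower bound holds for all estimators. For a short window of probability $q$ at distance $m$ from the mean, truncation multiplies the required sample size by $q^{-6}$ if $m=0$, by $q^{-4}$ if $0<m<\sqrt2-1$, and by $q^{-2}$ if $m>\sqrt2-1$.

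## 1 Introduction

The conditional independence graph of a Gaussian $p$-vector is the support of its precision matrix. With $n$ complete observations, the graphical lasso [12] and CLIME [5] detect the edges whose strength exceeds a multiple of $\sqrt{\log p/n}$, under suitable conditions on this matrix.

Gégout-Petit, Gueudin-Muller and Karmann [7] considered the case where each coordinate is set to zero outside a bounded window. They estimate each correlation from a bivariate likelihood and then apply the graphical lasso. Their main theorem gives a detection threshold of order $\sqrt{\log n\log p/n}$ once $n/\log n\gtrsim d^2\log p$, where $d$ is the maximum degree. It assumes incoherence and a Morse condition on the expected log-likelihood, and its constants depend on the windows through compactness arguments. Their simulations show that two windows with the same proportion of zeros can perform very differently. They leave one-sided windows open.

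Related works also treat the amount of censoring as a constant. Göbler et al. [8] analyse pairwise likelihoods for mixed data under a similar Morse condition. Rank-based estimators [6, 15] reach the rate $\sqrt{\log p/n}$ for bounded thresholds. They rely on a monotone observation map, which excludes double truncation. Bhattacharyya et al. [2] allow general coordinatewise censoring sets. Their sample size contains a factor $1/\alpha$, where $\alpha$ is a constant lower bound on the probability that a pair is observed. A different model, in which the whole vector is either seen or lost, is studied in [1, 3]. For that model, [1] includes a two-point lower bound on a short symmetric interval. We know of no earlier result that identifies how the difficulty of graph estimation depends on the window.

In this paper, we find this dependence. Theorem 3.1 shows that the minimax detection threshold for a common window $W$ is $r_W(\sqrt{\log p/n})$, where $r_W$ is the explicit function (2.2). The window may vary with $n$ and $p$, shrink to a point or move into a tail. The upper bound uses only bivariate likelihoods. Hence the full likelihood, with its $2^p$ terms, cannot gain more than a constant factor in the minimax sense. We also give an explicit upper bound for unequal windows.

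Section 2 presents the model, the rate function and the procedure. Section 3 proves the upper and lower bounds from three lemmas, whose proofs are in the Appendix. Section 4 translates the result into sample sizes.

## 2 Model and estimation procedure

### 2.1 Model

Let $X\sim\mathcal N_p(0,\Sigma^*)$, $p\ge2$, where $\Sigma^*$ is a positive definite correlation matrix, and put $\Theta^*=(\Sigma^*)^{-1}$. We observe $n$ independent copies of the vector $Y$ given by
$$Y_j=X_j\mathbf 1_{X_j\in W_j},\qquad W_j=[a_j,b_j]\cap\mathbb R,\qquad -\infty\le a_j<b_j\le\infty .$$
The windows are known. The target is $E(\Theta^*)$, where $E(A)=\{(j,k):j\ne k,\ A_{jk}\ne0\}$.

We write $\|A\|_\infty=\max_{j,k}|A_{jk}|$ and $|||A|||_\infty=\max_j\sum_k|A_{jk}|$. Fix $\delta\in(0,1/2]$ and let $J=[-1+\delta,1-\delta]$. Unless stated otherwise, the positive constants $c$ and $C$, and those implied by $\asymp$, **depend only on $\delta$**. They may change from line to line.

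### 2.2 Some theoretical tools

Let $f_\sigma$ be the standard bivariate normal density with correlation $\sigma$:
$$\log f_\sigma(x,y)=-\log(2\pi)-\tfrac12\log(1-\sigma^2)-\frac{(x+y)^2}{4(1+\sigma)}-\frac{(x-y)^2}{4(1-\sigma)}.\tag{2.1}$$
The likelihood $\mathcal L_{jk}(\sigma,y)$ of $(Y_j,Y_k)$ is obtained from $f_\sigma$ by integrating each censored coordinate over the complement of its window. It is smooth in $\sigma$, and its support does not depend on $\sigma$. Let $I_{jk}(\sigma)$ be its Fisher information. Let $H_{jk}(\rho,\rho')$ be the Hellinger distance between its laws at $\rho$ and $\rho'$, with the convention $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

We use three standard facts.

- Taking a function of the data cannot increase the Hellinger distance.
- Along a smooth family with Fisher information $I$, the Hellinger distance between the laws at $\rho<\rho'$ is at most $\frac12\int_\rho^{\rho'}\sqrt I$.
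- The score of a censored Gaussian vector is the conditional expectation of the Gaussian score given the observation. In particular, $I_{jk}\le C$ on $J$.

For a window $W$ with endpoints $a<b$, define its position and its effective width by
$$m=\operatorname{dist}(0,W),\qquad w=\min\Big\{b-a,\frac1{1+m}\Big\}.$$
Put $m_*=\sqrt2-1$. For $\eta>0$, and with $\eta/0=\infty$, the rate function is
$$r_W(\eta)=\begin{cases}\min\Big\{1,\ \dfrac{\eta}{w^2(m+w)},\ \dfrac{\eta}{w(m-m_*)_+},\ \Big(\dfrac\eta w\Big)^{1/3}+(m_*-m)_+^{1/2}\Big\}&\text{if }m<\frac12,\\[3mm] \min\Big\{1,\ \dfrac1{m^2}\log\Big(1+\dfrac\eta w\,e^{m^2/(2\delta)}\Big)\Big\}&\text{if }m\ge\frac12.\end{cases}\tag{2.2}$$
It is nondecreasing and concave in $\eta$, and it satisfies
$$r_W(\lambda\eta)\le\lambda r_W(\eta)\quad(\lambda\ge1),\qquad r_W(1)\ge2/3.\tag{2.3}$$

The number $m_*$ comes from the function $F(\sigma)=\log f_\sigma(m,m)$. Since $1-m_*^2=2m_*$,
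$$F'(\sigma)=\frac{\sigma}{1-\sigma^2}+\frac{m^2}{(1+\sigma)^2}=\frac{(\sigma+m_*)^2}{(1+\sigma)^2(1-\sigma)}+\frac{m^2-m_*^2}{(1+\sigma)^2}.\tag{2.4}$$
Thus $F$ has at most three intervals of monotonicity, and it is injective on $J$ exactly when $m\ge m_*$.

### 2.3 Estimation procedure

#### 2.3.1 Step 1: covariance matrix estimation

The first step is that of [7], with the maximisation restricted to $J$.

**Definition 2.1.** The symmetric matrix $\widetilde\Sigma$ has unit diagonal. For $j<k$, the entry $\widetilde\Sigma_{jk}$ is any maximiser of $\prod_{i=1}^n\mathcal L_{jk}(\sigma,Y^{(i)})$ over $\sigma\in J$.

#### 2.3.2 Step 2: precision matrix estimation

The second step is a thresholded version of CLIME [5], with parameters $K,\varepsilon>0$.

**Definition 2.2.** For each $j$, let $\widehat\beta_j$ minimise $\|\beta\|_1$ subject to $\|\widetilde\Sigma\beta-e_j\|_\infty\le K\varepsilon$, with $\widehat\beta_j=0$ if this is infeasible. Take the symmetric part of the matrix with columns $\widehat\beta_j$, and set to zero its off-diagonal entries of absolute value at most $2K^2\varepsilon$. The result is $\widetilde\Theta$.

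## 3 Convergence results

### 3.1 Covariance matrix estimator

#### 3.1.1 Convergence rates in the elementwise norm

This part needs one assumption, which is (H1) of [7].

**(A1)** $\Sigma^*_{jk}\in J$ for all $j\ne k$.

**Proposition 3.1.** *Assume (A1), and let $\nu>2$ and $n\ge1$. Define $\varepsilon_n$ in one of the following ways, with a large enough constant.*

*(i) If all windows equal $W$, let*
$$\varepsilon_n=C\sqrt\nu\;r_W\big(\sqrt{\log p/n}\big).$$

*(ii) If each $W_j$ contains an interval of length $\ell\le1$ lying in $[-M,M]$, let*
$$\varepsilon_n=C(\delta,M)\,\ell^{-3}\sqrt{\nu\log(p/\ell)/n}.$$

*Then $\mathbb P(\|\widetilde\Sigma-\Sigma^*\|_\infty>\varepsilon_n)\le p^{2-\nu}$.*

#### 3.1.2 Proof of Proposition 3.1

We first state three lemmas. Throughout, $\rho<\rho'$ are points of $J$ and $\Delta=\rho'-\rho$.

**Lemma 3.1.** *Suppose that $W_j\times W_k$ contains a square with sides parallel to the axes, of side $\ell\le1$, lying in $[-M,M]^2$. Let $z$ be a point of this square and $h=\log(f_{\rho'}/f_\rho)$. Then*
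$$H_{jk}(\rho,\rho')\ge c(\delta,M)\,\ell\,\big(|h(z)|+\ell|\partial_xh(z)|+\ell^2\Delta\big).$$

For a common window we write $H$ and $I$ for $H_{jk}$ and $I_{jk}$. Let $w_0=w_0(\delta)\in(0,1/4]$ be the constant fixed in Appendix B, and put $g(\sigma)=we^{-m^2/(2(1+\sigma))}$. We distinguish three types of window and attach two functions to each.

| Type | Condition | $G_1(\sigma)$ | $G_2(\sigma)$ |
|---|---|---|---|
| wide | $w\ge w_0$ | $\sigma$ | $0$ |
| central | $w<w_0,\ m<1/2$ | $wF(\sigma)$ | $w^2(m+w)\sigma$ |
| peripheral | $w<w_0,\ m\ge1/2$ | $g(\sigma)$ | $0$ |

Set $\mathsf d(\rho,\rho')=\sum_{i=1}^2|G_i(\rho')-G_i(\rho)|$.

**Lemma 3.2.** *For every common window $W$:*

1. *$H(\rho,\rho')\ge c\,\mathsf d(\rho,\rho')$.*
2. *For all $\eta>0$, $\ \max\{|\sigma-\sigma'|:\sigma,\sigma'\in J,\ \mathsf d(\sigma,\sigma')\le\eta\}\asymp r_W(\eta)$.*

The third lemma is the main construction. It turns any two correlations that are hard to distinguish into two graphs that are equally hard to distinguish.

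**Lemma 3.3.** *For every common window $W$ and all $\rho<\rho'$ in $J$, there are $6\times6$ correlation matrices $\Sigma,\Sigma'$ satisfying (A1), with $\Sigma_{12}=\rho$ and $\Sigma'_{12}=\rho'$, such that:*

1. *Their inverses $\Theta,\Theta'$ satisfy $|||\Theta|||_\infty,|||\Theta'|||_\infty\le2/\delta$.*
2. *$\Theta_{56}=\Theta_{65}=0$. All other off-diagonal entries of $\Theta$, and all off-diagonal entries of $\Theta'$, have absolute value at least $c\Delta$.*
3. *The Hellinger distance $H_6$ between the two laws of $(Y_1,\dots,Y_6)$ is at most $C\,\mathsf d(\rho,\rho')$.*

We now prove the proposition. The first step adapts a classical argument on fractional powers of the likelihood ratio [4, 9].

**A deviation bound.** Fix $j<k$, write $\sigma^*=\Sigma^*_{jk}$, and let
$$\Lambda(\sigma)=\prod_{i=1}^n\frac{\mathcal L_{jk}(\sigma,Y^{(i)})}{\mathcal L_{jk}(\sigma^*,Y^{(i)})},\qquad H_\sigma=H_{jk}(\sigma,\sigma^*).$$
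We have
$$\mathbb E\Lambda=1,\qquad\mathbb E\Lambda^{1/2}=(1-H_\sigma^2/2)^n\le e^{-nH_\sigma^2/2},\qquad\mathbb E\big[\Lambda(\partial_\sigma\log\Lambda)^2\big]=nI_{jk}(\sigma).$$
Writing $\Lambda^{3/4}=\Lambda^{1/4}\Lambda^{1/2}$ and applying the Cauchy–Schwarz inequality gives
$$\mathbb E\Lambda^{3/4}\le e^{-nH_\sigma^2/4},\qquad\mathbb E\big|\partial_\sigma\Lambda^{3/4}\big|\le\sqrt{nI_{jk}(\sigma)}\,e^{-nH_\sigma^2/4}.$$

Suppose that $H_\sigma\ge\eta$ on the set $\{\sigma\in J:|\sigma-\sigma^*|>\varepsilon\}$. This set consists of at most two intervals. If $\widetilde\Sigma_{jk}$ lies in one of them, the supremum of $\Lambda^{3/4}$ over that interval is at least $1$. This supremum is at most the value at a fixed point of the interval plus the integral of $|\partial_\sigma\Lambda^{3/4}|$ over it. Markov's inequality yields
$$\mathbb P(|\widetilde\Sigma_{jk}-\sigma^*|>\varepsilon)\le(2+\Xi)e^{-n\eta^2/8},\qquad\Xi=\int_J\sqrt{nI_{jk}(\sigma)}\,e^{-nH_\sigma^2/8}\,d\sigma.\tag{3.1}$$

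**Case (i).** Since $(Y_1,Y_2)$ is a function of $(Y_1,\dots,Y_6)$, Lemma 3.3 gives $H\le C\mathsf d$. Divide by $\Delta$ and let $\Delta\to0$. Fatou's lemma gives $\sqrt I\le C(|G_1'|+|G_2'|)$. Together with Lemma 3.2(1), this shows that
$$\Xi\le C\sum_{i=1}^2\int_J\sqrt n\,|G_i'(\sigma)|\,e^{-cn(G_i(\sigma)-G_i(\sigma^*))^2}d\sigma\le C.$$
For the last inequality, change variables on each of the at most three intervals where $G_i$ is monotone.

Take $\eta^2=C\nu\log p/n$, so that the right side of (3.1) is at most $p^{-\nu}$. By Lemma 3.2 and (2.3), $H_\sigma<\eta$ implies $|\sigma-\sigma^*|\le\varepsilon_n$. So (3.1) applies with $\varepsilon=\varepsilon_n$.

**Case (ii).** Here the constants also depend on $M$. Lemma 3.1 gives $H_\sigma\ge c\ell^3|\sigma-\sigma^*|$. As $I_{jk}\le C$, we get $\Xi\le C\ell^{-3}$. With $\eta^2=C\nu\log(p/\ell)/n$, the bound (3.1) again applies with $\varepsilon=\varepsilon_n$ and is at most $p^{-\nu}$.

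A union bound over the pairs completes both cases. $\square$

### 3.2 Precision matrix estimator and graph recovery

Our second assumption is the following.

**(A2)** $|||\Theta^*|||_\infty\le K$.

**Remark 3.1.** The theorem of [7] is expressed through $\kappa_\Sigma=|||\Sigma^*|||_\infty$ and $\kappa_\Gamma=|||(\Gamma^*_{SS})^{-1}|||_\infty$. Here $\Gamma^*=\Sigma^*\otimes\Sigma^*$, and $S$ is the support of $\Theta^*$, diagonal included. Assumption (A2) always holds with $K=\kappa_\Sigma\kappa_\Gamma$.

Indeed, $U=e_je_j^\top\Theta^*$ is supported on $S$, and $\Sigma^*U\Sigma^*=\Sigma^*e_je_j^\top$. Therefore $U_S=(\Gamma^*_{SS})^{-1}(\Sigma^*e_je_j^\top)_S$. The matrix $(\Gamma^*_{SS})^{-1}$ is symmetric, so its $\ell_1$ operator norm is $\kappa_\Gamma$. It follows that $\sum_k|\Theta^*_{jk}|\le\kappa_\Gamma\kappa_\Sigma$.

The next statement is the deterministic argument of [5], included for completeness.

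**Proposition 3.2.** *Assume (A2) and $\|\widetilde\Sigma-\Sigma^*\|_\infty\le\varepsilon$. Then $\|\widetilde\Theta-\Theta^*\|_\infty\le4K^2\varepsilon$ and $E(\widetilde\Theta)\subset E(\Theta^*)$.*

*Proof.* The $j$th column $\Theta^*_j$ is feasible, so $\|\widehat\beta_j\|_1\le K$ and $\|\Sigma^*\widehat\beta_j-e_j\|_\infty\le2K\varepsilon$. Multiplying by $\Theta^*$ gives $\|\widehat\beta_j-\Theta^*_j\|_\infty\le2K^2\varepsilon$. Symmetrisation preserves this bound. Thresholding then removes every false edge and changes each entry by at most $2K^2\varepsilon$. $\square$

We turn to the converse.

**Proposition 3.3.** *Let all windows equal $W$, and let $p\ge24$ and $n\ge1$. There is a finite family of correlation matrices satisfying (A1), and (A2) with $K=2/\delta$, with the following properties.*

- *Every vertex has at most five neighbours.*
- *Every edge satisfies $|\Theta^*_{jk}|\ge c\,r_W(\sqrt{\log p/n})$.*
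- *For every estimator $\widehat E$, some member of the family has $\mathbb P(\widehat E=E(\Theta^*))<1/2$.*

*Proof.* Let $\eta_n=\sqrt{\log p/n}$. Apply Lemma 3.2(2) with $\eta$ equal to a small constant times $\min\{1,\eta_n\}$, and apply Lemma 3.3 to a maximising pair. Using (2.3), we obtain matrices $\Sigma,\Sigma'$ with
$$\Delta\ge c\,r_W(\eta_n),\qquad H_6^2\le\min\Big\{1,\frac{\log p}{20n}\Big\}.$$
Le Cam's inequality [13, Lemma 2.3] states that $\int\min(dP,dQ)\ge\frac12(\int\sqrt{dP\,dQ})^2$. Under a uniform prior, the smallest error probability for testing $\Sigma$ against $\Sigma'$ from $n$ observations therefore satisfies
$$p_{\rm err}\ge\tfrac14(1-H_6^2/2)^{2n}\ge\tfrac14e^{-2nH_6^2}\ge\tfrac14p^{-1/10}.$$

Let $\Sigma^*$ be block diagonal, with $N=\lfloor p/6\rfloor$ blocks chosen independently and uniformly in $\{\Sigma,\Sigma'\}$, followed by an identity block. The first two properties follow from Lemma 3.3. The graph determines all $N$ choices, and these choices are independent under the posterior. Hence the average probability of exact recovery is at most
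$$(1-p_{\rm err})^N\le\exp\big(-\tfrac14N(6N+5)^{-1/10}\big).$$
This bound decreases with $N$ and is below $1/2$ at $N=4$. $\square$

Propositions 3.1–3.3 give the main result.

**Theorem 3.1.** *Let $\nu>2$ and $n\ge1$.*

1. *Assume (A1) and (A2). In either setting of Proposition 3.1, compute $\widetilde\Theta$ with $\varepsilon=\varepsilon_n$, and put $\theta_n=4K^2\varepsilon_n$. With probability at least $1-p^{2-\nu}$:*

   *(a) $\|\widetilde\Theta-\Theta^*\|_\infty\le\theta_n$;*

   *(b) $E(\widetilde\Theta)\subset E(\Theta^*)$, and $E(\widetilde\Theta)$ contains every edge with $|\Theta^*_{jk}|>\theta_n$.*

   *For a common window $W$, this threshold is $\theta_n=CK^2\sqrt\nu\;r_W(\sqrt{\log p/n})$.*

2. *Let $W$ be any common window, $K\ge2/\delta$ and $p\ge24$. If $\theta_n$ is replaced by $c\,r_W(\sqrt{\log p/n})$, then no estimator satisfies (a) with probability at least $1/2$ for all $\Sigma^*$ obeying (A1) and (A2). The same holds for (b).*

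*Proof.* Part 1 combines Propositions 3.1 and 3.2. For part 2, take $\theta_n$ to be one third of the lower bound on the edge strengths in Proposition 3.3. On that family, (b) means exact recovery, and (a) gives exact recovery after thresholding at $\theta_n$. $\square$

## 4 Impact of the points of truncation

Consider a common window, with $K\ge2/\delta$ and $p\ge24$. Let $n^*(\theta)$ be the smallest $n$ for which some estimator recovers the graph exactly, with probability at least $1/2$, whenever (A1) and (A2) hold and all edges satisfy $|\Theta^*_{jk}|\ge\theta$.

**Corollary 4.1.** *Fix $\gamma>0$. With constants depending only on $(\delta,K,\gamma)$, for $0<\theta\le c/(1+m^2)$,*
$$n^*(\theta)\asymp\frac{\log p}{\theta^2}\times\begin{cases}\dfrac1{w^4(m+w)^2}&\text{if }m\le\sqrt2-1-\gamma,\\[3mm]\dfrac{e^{m^2/\delta}}{w^2m^4}&\text{if }m\ge\sqrt2-1+\gamma.\end{cases}$$

*Proof.* Let $\psi=w^2(m+w)$ in the first case and $\psi=wm^2e^{-m^2/(2\delta)}$ in the second. By (2.2),
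$$c\min\{(1+m^2)^{-1},\eta/\psi\}\le r_W(\eta)\le C\eta/\psi.$$
Apply Theorem 3.1(1) with $\nu=3$, and Proposition 3.3. Rounding $n$ to an integer is harmless because $\psi\le C$. $\square$

**Short windows.** Let $q=\mathbb P(X_j\in W)$, so that $q\asymp w$ when $m$ is bounded. For fixed $m$ and $q\to0$, the corollary gives the following orders.

| Position of the window | $n^*(\theta)$ |
|---|---|
| $m=0$ | $q^{-6}\theta^{-2}\log p$ |
| $0<m<\sqrt2-1$ | $q^{-4}\theta^{-2}\log p$ |
| $m>\sqrt2-1$ | $q^{-2}\theta^{-2}\log p$ |

The frequency with which a pair is jointly observed essentially measures $f_\sigma(m,m)$. By (2.4), this determines $\sigma$ when $m>m_*$. Below $m_*$, one must also use the slope of the density inside $W^2$. At $m=0$ this slope vanishes, and only the curvature remains. Formula (2.2) covers the transitions between the three cases.

Two windows with the same proportion of zeros can therefore differ in cost by an arbitrarily large factor. Moreover, a pair is observed with probability $\alpha\asymp q^2$, so the three costs are $\alpha^{-3}$, $\alpha^{-2}$ and $\alpha^{-1}$. The factor $1/\alpha$, stated in [2] for constant $\alpha$, cannot hold uniformly as $\alpha\to0$.

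**One-sided windows.** For $W=[a,\infty)$ with $a\ge1$ and $\theta\le c/a^2$,
$$n^*(\theta)\asymp\frac{e^{a^2/\delta}}{a^2}\,\frac{\log p}{\theta^2}.$$

## 5 Discussion

We determined the minimax rate of graph recovery, and of entrywise estimation of the precision matrix, for every common window. For bounded $\kappa_\Sigma$ and $\kappa_\Gamma$, Theorem 3.1 removes from the theorem of [7] the Morse condition, incoherence, the finiteness of the truncation points, the factor $\log n$ and the requirement $n\gtrsim d^2\log p$. The removal of incoherence and of $d$ is a known benefit of CLIME. The main new content is the rate $r_W$, its attainment by pairwise likelihood, and the lower bound.

That lower bound does not follow from a bivariate calculation. For a short window at the mean, groups of three, four or five coordinates are jointly observed with probability much larger than $w^6$, so they could in principle carry more information than the pairs. Lemma 3.3 makes all these groups uninformative at once.

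Some questions remain open. We have not optimised the constants in $\delta$ and $K$, and the procedure takes both as inputs. The lower bound uses vertices with five neighbours, so it does not settle classes of smaller degree. For unequal windows, we prove only the upper bound of case (ii).

## Appendix A. Proof of Lemma 3.1

On $[-M,M]^2$, both densities are bounded below by $c(\delta,M)$. Hence $|\sqrt{f_{\rho'}}-\sqrt{f_\rho}|\ge c(\delta,M)|h|$ there. Both coordinates are observed on the given square, so $H_{jk}$ is at least a constant times the $L^2$ norm of $h$ on it.

The function $h$ is a polynomial of degree at most two. For such polynomials on $[0,1]^2$, the $L^2$ norm dominates the supremum of the function and of each derivative, up to an absolute constant. After rescaling,
$$H_{jk}\ge c(\delta,M)\,\ell\big(|h(z)|+\ell|\partial_xh(z)|+\ell^2|\partial_x\partial_yh|\big).$$
Finally, $\partial_x\partial_yh=\rho'/(1-\rho'^2)-\rho/(1-\rho^2)\ge\Delta$. $\square$

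## Appendix B. Proof of Lemma 3.2

Replacing $X$ by $-X$ if necessary, we assume here and in Appendix C that $m\in W$. Write $D=F(\rho')-F(\rho)$.

**Peripheral windows, and the choice of $w_0$.** Let $m\ge1/2$, so that $W$ has endpoints $m$ and $b$. We have
$$f_\sigma(m+x,m+y)=f_\sigma(m,m)\exp\Big(-\frac{m(x+y)}{1+\sigma}-\frac{x^2-2\sigma xy+y^2}{2(1-\sigma^2)}\Big).$$
The exponential is at most $e^{-m(x+y)/2}$ for $x,y\ge0$, and at least $c$ on $[0,w]^2$. Also, $\int_0^{b-m}x^ke^{-mx/2}dx\le Cw^{k+1}$ for $0\le k\le4$. With $\Pi(\sigma)=\int_{W^2}f_\sigma$, we deduce that
$$\Pi(\sigma)\asymp g(\sigma)^2,\qquad\mathbb E_\sigma\big[(X_i-m)^k\mid(X_1,X_2)\in W^2\big]\le Cw^k\quad(i=1,2,\ k\le4).\tag{B.1}$$
These constants do not involve $w_0$.

Differentiate (2.1) in $\sigma$, and use $x+y\ge2m$ on $W^2$. Together with (B.1) and (2.4), this gives
$$\frac{\Pi'(\sigma)}{\Pi(\sigma)}\ge F'(\sigma)-C_0w^2\ge\frac{m^2-m_*^2}4-C_0w^2\ge\frac{m^2}{16}-C_0w^2$$
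for some $C_0=C_0(\delta)$. Fix $w_0\le1/4$ such that $C_0w_0^2\le1/128$.

For $w<w_0$ we get $\Pi'/\Pi\ge m^2/32$, and hence $(\sqrt\Pi)'\ge cm^2g\ge cg'$. Since $H(\rho,\rho')\ge\sqrt{\Pi(\rho')}-\sqrt{\Pi(\rho)}$, point 1 follows.

For point 2, the change of variable $x=1/(1+\sigma)$ is bi-Lipschitz on $J$, and $g=we^{-m^2x/2}$ is convex and decreasing in $x$. A longest $x$-interval on which $g$ varies by at most $\eta$ therefore ends at $1/\delta$. Its length is
$$\min\Big\{\frac1\delta-\frac1{2-\delta},\ \frac2{m^2}\log\Big(1+\frac\eta we^{m^2/(2\delta)}\Big)\Big\}\asymp r_W(\eta).$$

**Wide windows.** Here $m\le1/w_0$, and $W$ contains an interval of length $w_0$ containing $m$. Lemma 3.1 gives $H\ge c\Delta$. Both sides of point 2 are of order $\min\{1,\eta\}$.

**Central windows.** Here $w=b-a$ and $W\subset[-1,1]$. At $z=(m,m)$ we have
$$h(z)=D,\qquad\partial_xh(z)=\frac{m\Delta}{(1+\rho)(1+\rho')}\ge\frac{m\Delta}4.$$
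Lemma 3.1 gives $H\ge c\{w|D|+w^2(m+w)\Delta\}$, which is point 1.

For the upper bound in point 2, suppose that $\mathsf d(\rho,\rho')\le\eta$. Then $\Delta\le\min\{2,\eta/(w^2(m+w))\}$ and $|D|\le\eta/w$. By (2.4),
$$D=D_1+(m^2-m_*^2)D_2,\qquad D_1\asymp\int_\rho^{\rho'}(\sigma+m_*)^2d\sigma\ge\frac{\Delta^3}{12},\qquad D_2\asymp\Delta.$$
If $m\ge m_*$, this gives $\Delta^3+(m-m_*)\Delta\le C\eta/w$. If $m<m_*$, put $\xi=\sqrt{m_*-m}$. Then $\Delta^3\le C\eta/w+C\xi^2\Delta$, so $\Delta\le C\{(\eta/w)^{1/3}+\xi\}$. In both cases, $\Delta\le Cr_W(\eta)$.

For the lower bound, let $\Delta=c_0r_W(\eta)$ with $c_0\le1/4$ small. It suffices to find an interval of length $\Delta$ in $J$ for which $|D|\le\eta/(2w)$.

Suppose first that $m\ge m_*$, or that $m<m_*$ and $\xi\le(\eta/w)^{1/3}$. On $[-m_*,-m_*+\Delta]$,
$$|D|\le C(\Delta^3+|m-m_*|\Delta)\le Cc_0\eta/w,$$
which is enough for small $c_0$.

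In the remaining case, $\Delta\le\xi/2$. On the same interval, $(1+\sigma)^2F'(\sigma)\le\Delta^2-m_*\xi^2<0$, so $D<0$. On $[0,\Delta]$ we have $D>0$. By continuity, some intermediate interval of length $\Delta$ has $D=0$. $\square$

## Appendix C. Proof of Lemma 3.3

### C.1 A family of matrices

Let $t=\delta^2/100$. For
$$\sigma\in J,\qquad0\le s\le2t/\delta,\qquad0\le v\le2t,\qquad|u|\le t,\tag{C.1}$$
let $\Sigma(\sigma)$ be the symmetric matrix with unit diagonal and
$$\Sigma_{12}=\sigma,\qquad\Sigma_{13}=\Sigma_{24}=\frac{s+t}2,\qquad\Sigma_{14}=\Sigma_{23}=\frac{s-t}2,$$
$$\Sigma_{34}=v,\qquad\Sigma_{35}=\Sigma_{46}=t,\qquad\Sigma_{56}=u.$$
All other entries are zero.

We have $|||\Sigma(\sigma)-\mathrm{Id}|||_\infty\le1-\delta/2$. The eigenvalues therefore lie in $[\delta/2,2]$, and the Neumann series gives $|||\Sigma(\sigma)^{-1}|||_\infty\le2/\delta$. Assumption (A1) is clear. We will choose $s,v,u$, independently of the variable $\sigma$, and take $\Sigma=\Sigma(\rho)$ and $\Sigma'=\Sigma(\rho')$. This proves point 1.

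### C.2 Choice of $s$

For wide and peripheral windows, take $s=t$.

For a central window, let $Q(\sigma)$ be the conditional log-density of $X_3$ at $m$, given $X_1=X_2=m$. By symmetry, it is also that of $X_4$. Explicitly,
$$Q=-\tfrac12\log(2\pi V)-\frac{m^2\zeta^2}{2V},\qquad V=1-\frac{s^2}{2(1+\sigma)}-\frac{t^2}{2(1-\sigma)},\qquad\zeta=1-\frac s{1+\sigma}.$$
On (C.1), both $V$ and $\zeta$ lie in $[0.98,1]$. Differentiating in $\sigma$ gives
$$Q'=-\frac{V'}{2V}\Big(1-\frac{m^2\zeta^2}V\Big)-\frac{m^2\zeta s}{V(1+\sigma)^2},\qquad V'=\frac{s^2}{2(1+\sigma)^2}-\frac{t^2}{2(1-\sigma)^2}.$$
The bracket is positive because $m<1/2$. Thus $Q'>0$ on $J$ when $s=0$. When $s=2t/\delta$, we have $V'\ge0$ and so $Q'\le0$ on $J$. By continuity, we can choose $s$ such that
$$Q(\rho)=Q(\rho').\tag{C.2}$$

Put $\tau=m+|\rho+\rho'|$. Since $\zeta^2/V$ is $C$-Lipschitz in $\sigma$, (C.2) implies $|V(\rho')-V(\rho)|\le Cm^2\Delta$. That is,
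$$\Big|\frac{s^2}{(1+\rho)(1+\rho')}-\frac{t^2}{(1-\rho)(1-\rho')}\Big|\le Cm^2.$$
The two denominators differ by $2(\rho+\rho')$, so $|s^2-t^2|\le C\tau$. Dividing by $s+t\ge t$ gives
$$|s-t|\le C\tau.\tag{C.3}$$

### C.3 Choice of $u$ and $v$, and proof of point 2

In the orthonormal basis $(e_{2i-1}\pm e_{2i})/\sqrt2$, $i=1,2,3$, the matrix $\Sigma(\sigma)$ splits into two blocks:
$$\Sigma_\pm=\begin{pmatrix}1\pm\sigma&\alpha_\pm&0\\\alpha_\pm&1\pm v&t\\0&t&1\pm u\end{pmatrix},\qquad\alpha_+=s,\quad\alpha_-=t.$$
Define
$$A_\pm=1\pm\sigma,\qquad\beta_\pm=\frac{\alpha_\pm}{A_\pm},\qquad B_\pm=1\pm v-\frac{\alpha_\pm^2}{A_\pm},\qquad U_\pm=1\pm u-\frac{t^2}{B_\pm}.$$
On (C.1) we have $B_\pm,U_\pm\in[0.99,1.01]$, $\beta_+\ge0$ and $\beta_-\ge t/2$.

Gaussian elimination gives $(\Sigma_\pm^{-1})_{il}=(-1)^{i+l}P^\pm_{il}$. Omitting the index $\pm$,
$$P_{33}=\frac1U,\qquad P_{23}=\frac t{UB},\qquad P_{13}=\frac{\beta t}{UB},$$
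$$P_{22}=\frac1B+\frac{t^2}{UB^2},\qquad P_{12}=\beta P_{22},\qquad P_{11}=\frac1A+\beta^2P_{22}.$$
The off-diagonal entries of $\Sigma(\sigma)^{-1}$ have absolute values
$$\tfrac12(P^+_{il}+P^-_{il})\quad(i<l)\qquad\text{and}\qquad\tfrac12|P^+_{il}-P^-_{il}|\quad(i\le l).$$
The sums are at least $c$. The difference with $i=l=3$ corresponds to the entry $(5,6)$.

For a given $v$, set
$$u=u(v)=\frac{t^2}2\Big(\frac1{B_+}-\frac1{B_-}\Big)\Big|_{\sigma=\rho}.$$
Then $|u|\le t$, and $U_+=U_-$ at $\sigma=\rho$. Moreover,
$$\partial_\sigma(U_+-U_-)=t^2\Big(\frac{\beta_+^2}{B_+^2}+\frac{\beta_-^2}{B_-^2}\Big)\ge c.$$
So $U_+-U_-\ge c\Delta$ at $\sigma=\rho'$. Consequently, $\Theta_{56}=0$ and $|\Theta'_{56}|\ge c\Delta$.

It remains to choose $v$ so that the other five differences have absolute value at least $c\Delta$, at both $\rho$ and $\rho'$. Let $c_1=c_1(\delta)\le1/2$ be small.

**Case 1: the window is central and $\tau\le c_1\Delta$.** Take $v=0$. We have $\rho\le-\Delta/4$ and $\rho'\ge\Delta/4$. Thus $1/A_+-1/A_-$ is at least $\Delta/2$ at $\rho$, and at most $-\Delta/2$ at $\rho'$. By (C.3), for $c_1$ small enough,
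$$\begin{array}{lllll}\text{at }\rho:&A_+\le A_-,&\beta_+\ge\beta_-,&B_+\le B_--t^2\Delta/4,&U_+=U_-;\\\text{at }\rho':&A_+\ge A_-,&\beta_+\le\beta_-,&B_+\ge B_-+t^2\Delta/4,&U_+\ge U_-.\end{array}$$
Each of the five functions $P_{il}$ is nonincreasing in $A$ and $U$ and nondecreasing in $\beta$. It also satisfies $\partial_BP_{il}\le-c$ when $\beta\ge t/2$. Start from the parameters with index $-$, change $B$ first, and then change the others. This gives $P^+_{il}-P^-_{il}\ge c\Delta$ at $\rho$, and $P^+_{il}-P^-_{il}\le-c\Delta$ at $\rho'$.

**Case 2: all other situations.** Let $v$ range over $[0,t\Delta]$, with $u=u(v)$ and $\sigma\in\{\rho,\rho'\}$. The quantities $A_\pm$ and $\beta_\pm$ do not depend on $v$, while $\partial_vB_\pm=\pm1$ and $|\partial_vU_\pm|\le3t^2$. The logarithmic derivatives in $v$ of $B_\pm$, $U_\pm B_\pm$ and $U_\pm B_\pm^2$ therefore have sign $\pm$ and absolute value at least $1/2$.

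For $(i,l)\ne(3,3)$, it follows that $\partial_vP^+_{il}\le0$ and $\partial_vP^-_{il}\ge c_2$, for some $c_2=c_2(\delta)>0$. Each of the ten differences thus has absolute value below $c_2t\Delta/40$ only on a set of $v$ of length at most $t\Delta/20$. Choose $v\in[0,t\Delta]$ outside these ten sets.

This proves point 2. For a central window, both cases give
$$|s-t|+v\le C\tau.\tag{C.4}$$

### C.4 Proof of point 3

**Wide windows.** The uncensored family $\mathcal N_6(0,\Sigma(\sigma))$ has Fisher information at most $C$. So $H_6\le C\Delta=C\mathsf d(\rho,\rho')$.

**Central windows.** For $T\subset\{1,\dots,6\}$, let $\varphi_{T,\sigma}$ be the density of $X_T$, and write $\varphi_\sigma$ for the full density. On the event that the set of uncensored coordinates is $R$, the observation has density
$$\int_{(W^c)^{R^c}}\varphi_\sigma(x,y)\,dy=\sum_{T\supset R}(-1)^{|T\setminus R|}\int_{W^{T\setminus R}}\varphi_{T,\sigma}(x,y)\,dy,\qquad x\in W^R.$$
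The left side is at least $c$, as one sees by restricting the integral to $[2,3]^{R^c}$. On the right side, only the sets $T\supset\{1,2\}$ depend on $\sigma$.

Put $h_T=\log(\varphi_{T,\rho'}/\varphi_{T,\rho})$. The densities are bounded, so $|\varphi_{T,\rho'}-\varphi_{T,\rho}|\le C|h_T|$. Using $(\sqrt x-\sqrt y)^2\le(x-y)^2/x$ and integrating over each $W^R$, we obtain
$$H_6\le C\max_{T\supset\{1,2\}}w^{|T|/2}\sup_{W^T}|h_T|.\tag{C.5}$$

Let $D_T=h_T(m,\dots,m)$. The function $h_T$ is a constant plus a quadratic form whose coefficients are bounded by $C\Delta$. Hence $|h_T-D_T|\le Cw(m+w)\Delta$ on $W^T$, and this part contributes at most $C\mathsf d$ to (C.5). It remains to show that $w^{|T|/2}|D_T|\le C\mathsf d$.

*Sets with $|T|\le3$.* Here $D_T=D$. For $T=\{1,2,3\}$ and $T=\{1,2,4\}$, this is (C.2). For the other two triples, it holds because $X_5$ and $X_6$ are independent of $(X_1,X_2)$. The contribution is at most $w|D|\le\mathsf d$.

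*Sets with $|T|\in\{4,5\}$.* Consider first the parameter values $m=0$, $s=t$, $v=0$, with the same $u$. The nonzero off-diagonal entries of $\Sigma(\sigma)$ then lie on the cycle $1,3,5,6,4,2,1$. A proper subset $T$ induces a union of paths, so changing the signs of some coordinates in $T$ reverses $\sigma$ and no other entry. (The fact that proper principal minors do not see the sign of a cycle is also used in lower bounds for determinantal point processes [14].) At these parameter values, $\partial_\sigma\log\varphi_{T,\sigma}(0)$ is therefore odd in $\sigma$, and its integral over $[-\Delta/2,\Delta/2]\subset J$ vanishes.

The function $\partial_\sigma\log\varphi_{T,\sigma}(m,\dots,m)$ is $C$-Lipschitz in $(\sigma,m,s,v)$ on the box (C.1) with $0\le m\le1/2$. Its integral over $[\rho,\rho']$ is $D_T$. Translating the interval by $(\rho+\rho')/2$ and using (C.4), we get
$$|D_T|\le C\Delta\big(|\rho+\rho'|+m+|s-t|+v\big)\le C\Delta\tau.$$
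On the other hand, (2.1) gives
$$\Delta|\rho+\rho'|\le|\log(1-\rho'^2)-\log(1-\rho^2)|\le2|D|+Cm^2\Delta.$$
Hence $w^2|D_T|\le Cw^2(|D|+m\Delta)\le C\mathsf d$.

*The set with $|T|=6$.* Here $w^3|D_T|\le Cw^3\Delta\le C\mathsf d$.

**Peripheral windows.** Reveal $Z=(X_3,\dots,X_6)$, and let $\bar I(\sigma)$ be the Fisher information of $(Y_1,Y_2,Z)$. We show that
$$\bar I(\sigma)\le Cm^4g(\sigma)^2.\tag{C.6}$$
Since $g'\ge m^2g/8$, this gives $H_6\le\frac12\int_\rho^{\rho'}\sqrt{\bar I}\le C\mathsf d(\rho,\rho')$.

Let $\Psi=\partial_\sigma\log\varphi_\sigma(X)$. It is a polynomial of degree two in $X$ with coefficients bounded by $C$. Write $X_{-i}$ for $X$ without its $i$th coordinate. The laws of $X_{-1}$ and $X_{-2}$ do not depend on $\sigma$, so
$$\mathbb E[\Psi\mid X_{-1}]=\mathbb E[\Psi\mid X_{-2}]=0.\tag{C.7}$$
Let $O_i=\{X_i\in W\}$. Split $\bar I=\mathbb E\big[\mathbb E[\Psi\mid Y_1,Y_2,Z]^2\big]$ as $\bar I_{11}+\bar I_{10}+\bar I_{01}+\bar I_{00}$, according to which of $O_1,O_2$ occur.

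*Both coordinates observed.* Gaussian regression gives $\mathbb E[\Psi^2\mid X_1,X_2]\le C(1+X_1^4+X_2^4)$. By (B.1),
$$\bar I_{11}=\mathbb E[\Psi^2\mathbf 1_{O_1\cap O_2}]\le Cm^4g^2.$$

*One coordinate observed.* Let $\mathbb E'$ denote expectation given $X_{-2}$, and let $\chi=\mathbb E'\mathbf 1_{O_2^c}$. Then
$$\bar I_{10}=\mathbb E\big[\mathbf 1_{O_1}\,(\mathbb E'[\Psi\mathbf 1_{O_2^c}])^2/\chi\big].$$
If $\chi\ge1/324$, then (C.7) gives $\mathbb E'[\Psi\mathbf 1_{O_2^c}]=-\mathbb E'[\Psi\mathbf 1_{O_2}]$, and the ratio is at most $324\,\mathbb E'[\Psi^2\mathbf 1_{O_2}]$.

If $\chi<1/324$, we use hypercontractivity: a polynomial of degree at most two in a Gaussian variable has $L^4$ norm at most three times its $L^2$ norm [10, Theorem 5.10]. It gives
$$\mathbb E'[\Psi^2\mathbf 1_{O_2^c}]\le9\sqrt\chi\,\mathbb E'\Psi^2\le\tfrac12\mathbb E'\Psi^2.$$
By Cauchy–Schwarz, the ratio is then at most $\mathbb E'[\Psi^2\mathbf 1_{O_2^c}]\le\mathbb E'[\Psi^2\mathbf 1_{O_2}]$. Thus $\bar I_{10}\le324\,\bar I_{11}$, and likewise $\bar I_{01}\le324\,\bar I_{11}$.

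*Neither coordinate observed.* We have
$$\bar I_{00}=\mathbb E\Big[\frac{\mathbb E[\Psi\mathbf 1_{O_1^c\cap O_2^c}\mid Z]^2}{\mathbb P(O_1^c\cap O_2^c\mid Z)}\Big].$$
By (C.7), the numerator equals $\mathbb E[\Psi\mathbf 1_{O_1\cap O_2}\mid Z]^2$. Let $\mathcal B$ be the event that the denominator is below $1/2$. Using this identity outside $\mathcal B$, and Cauchy–Schwarz on $\mathcal B$, we get
$$\bar I_{00}\le2\bar I_{11}+\mathbb E[\Psi^2\mathbf 1_{\mathcal B}]\le2\bar I_{11}+C\,\mathbb P(\mathcal B)^{1/2}.$$

Recall that $s=t$, and note that $\operatorname{Cov}(Z)\succeq\frac12\mathrm{Id}$. For $i=1,2$, the conditional mean $\mu_i=\mathbb E[X_i\mid Z]$ is therefore centred Gaussian with variance at most $2t^2$. The conditional variance of $X_i$ lies in $[1/2,1]$.

If $b-m\le1/4$, then $\mathbb P(O_i\mid Z)\le1/4$, and $\mathcal B$ is empty. Otherwise, $w=1/(1+m)<1/4$, so $m>3$. In this case, $|\mu_i|\le m/2$ implies $\mathbb P(O_i\mid Z)\le1/4$. The Gaussian tail bound and $32t^2\le\delta$ then give
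$$\mathbb P(\mathcal B)^{1/2}\le2e^{-m^2/(32t^2)}\le2e^{-m^2/\delta}\le2(1+m)^2g(\sigma)^2.$$
This proves (C.6) and the lemma. The cancellations drawn from (C.7) are in the spirit of Plackett's reduction formula [11]. $\square$
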